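# A parsimonious neural network can exploit serial dependence without observing past returns

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what a long-only, unlevered strategy can gain from serially dependent returns when it observes only time and current wealth, as in the neural network approach of van Staden, Forsyth and Li (2023). Suppose first that the network is retrained for each number $N$ of rebalancing events. Then, barring ties between assets, any predictability of relative returns raises the optimal expected log wealth from order $1$ to order $\sqrt N$, the order attained with perfect foresight. If instead the network is held fixed as $N\to\infty$, there is a dichotomy. Either every network behaves as in a Black–Scholes market, or every terminal wealth distribution can be approximated by networks arbitrarily close to a constant mix. Among networks with slopes at most $L$, the optimal expected log wealth has order $1$, $\sqrt L$ or $L$, according as an explicit differential form on the simplex is zero, closed but nonzero, or not closed. With cash and two assets of different variance ratios, a single hidden node reaches any target with probability arbitrarily close to one. The stationary block bootstrap of almost every historical record falls on the degenerate side of the dichotomy.

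## 1 Introduction

We study the wealth dynamics
$$
W(t_{m+1})=W(t_m)\left[1+p\big(t_m,W(t_m)\big)^\top R(t_m)\right],\tag{1.1}
$$
where $R(t_m)$ is the vector of asset returns over $[t_m,t_{m+1}]$ and $p$ is a neural network (NN) with values in the probability simplex. Van Staden, Forsyth and Li (2023), henceforth VFL, optimize such networks for quadratic target, mean-variance, mean-CVaR and mean-semivariance objectives. Their approach combines three features.

1. In its minimal form, the only inputs are time and wealth.
2. Returns may be serially dependent. Training paths are produced by methods, such as the block bootstrap, that are designed to retain this dependence.
3. One continuous function serves all dates, a requirement that VFL motivate by the limit of continuous rebalancing.

Can such a network use the serial dependence in its data? One might expect not, since wealth is a single number in which the latest return is mixed with all the earlier ones. However, if $p$ varies with wealth, then today's allocation responds to yesterday's return. We show that these responses can be arranged to produce a systematic drift, and we determine when this is possible and how large the drift can be.

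The closest earlier work is the following.

- VFL prove that their method converges for a fixed set of rebalancing dates, and Chen and Dang (2026) extend this to discontinuous controls. Reppen and Soner (2023) show that large networks anticipate the future on a finite training set. The effect studied here persists with infinitely many training paths.
- Serial dependence is profitable for investors who observe past returns (Lo and MacKinlay, 1990). In diffusion limits it produces corrections to the Itô integral (Gottwald and Melbourne, 2013; Kelly and Melbourne, 2016). Related corrections occur in rough path treatments of trading gains (Allan et al., 2023; Ichiba and Shi, 2025). Proposition 4.2 below is a limit theorem of this known type, and we claim no novelty for it.
- The rectification mechanisms we use are familiar in physics as transport by state-dependent diffusion (Büttiker, 1987) and stochastic Stokes drift (Jansons and Lythe, 1998). In the related Parrondo games, the odds depend on the player's capital (Parrondo and Dinis, 2004). Here returns are exogenous, and only the allocation depends on wealth.

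To our knowledge, the following results are new.

(i) We characterize the stationary markets in which time and wealth suffice for growth of the same order as perfect foresight (Theorem 3.1). No mixing assumption is needed.

(ii) For networks held fixed as rebalancing becomes continuous, we prove that the problem is either classical or completely degenerate (Theorem 4.4).

(iii) We find the exact order of the attainable growth in terms of the network's slopes in time and wealth (Theorem 4.5). This identifies the markets in which the time input is indispensable.

(iv) We show that very small networks, in some markets a single node, already exhibit the effect (Theorem 4.6).

Section 2 sets up the problem. Sections 3 and 4 treat retrained and fixed networks, Section 5 gives examples, and Section 6 concludes. The longer proofs are in the appendices.

## 2 Problem formulation

Fix a horizon $T$ and $N_a\ge2$ assets. Rebalancing occurs at $t_m=m\Delta t$, $0\le m<N$, where $\Delta t=T/N$. We put $\varepsilon=\sqrt{\Delta t}$ and assume
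$$
R(t_m)=\varepsilon\,\xi_m+\varepsilon^2\mu .\tag{2.1}
$$
Here $\mu\in\mathbb R^{N_a}$, and $(\xi_m)_{m\in\mathbb Z}$ is a bounded, stationary, mean-zero sequence whose law does not depend on $N$. We take $N$ large enough that all returns lie in $[-\frac12,\frac12]$. Conditional expectation given $(\xi_j)_{j<m}$ is denoted by $E_m$.

There are no contributions, and $W(0)=1$. We write $X_m=\log W(t_m)$ and regard strategies as functions of $(t,W)$ or of $(t,x)$, $x=\log W$, as convenient.

Let $\mathcal Z^\circ$ be the set of strictly positive portfolio weights, and let $H=\{u:\mathbf 1^\top u=0\}$ be its tangent space. We call $u^\top\xi_m$, $u\in H$, a *relative return*. Throughout, $\mathcal O$ is an arbitrary nonempty, convex, relatively open subset of $\mathcal Z^\circ$. An example is the set of portfolios within one percentage point of a 60/40 mix.

By a NN we mean the VFL architecture with one hidden layer of $\hbar$ nodes:
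$$
p=\operatorname{softmax}(z),\qquad z=z_0+\sum_{j=1}^{\hbar}z_j\,\sigma(\alpha_jt+k_jW+b_j),\qquad \sigma(y)=\frac1{1+e^{-y}}.\tag{2.2}
$$
More generally, $p=\operatorname{softmax}(z)$ is a *smooth strategy* if $z$ and all its $(t,x)$-derivatives are bounded on $[0,T]\times\mathbb R$. Every NN is a smooth strategy, because the derivatives of $\sigma$ decay exponentially. The letters $c,C$ denote positive constants that may change from line to line.

**Remark 2.1** (Scope). Trading is frictionless, and under (2.1) any predictable part of a return has order $\sqrt{\Delta t}$. It is therefore no surprise that an investor who sees past returns makes large gains. Our question is whether those gains survive when past returns are withheld.

## 3 Networks retrained for each rebalancing frequency

Let $V_N=\sup E[\log W(T)]$, where the supremum is over all NNs. Even with perfect foresight, $\log W(T)\le C\varepsilon N=C\sqrt{TN}$.

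**Theorem 3.1** (Wealth detects all predictability). *Assume there are no ties, meaning that $\mathbb P(\xi_0\in\mathbb R\mathbf 1)=0$.*

*(i) If $E_0[u^\top\xi_0]=0$ a.s. for every $u\in H$, then $V_N$ is bounded.*

*(ii) Otherwise $c\sqrt N\le V_N\le C\sqrt N$ for all large $N$. For a suitable $c=c(\mathcal O)$, the lower bound is achieved by NNs with values in $\mathcal O$. If every power of the shift of $(\xi_m)$ is ergodic, such NNs can also be chosen so that $\mathbb P(\log W(T)\ge c\sqrt N)\to1$.*

*Proof.* See Appendix A.2. ∎

The predictability in (ii) may be nonlinear and may involve only remote lags. No riskless asset is needed, so wealth may receive fresh noise at every step.

**Remark 3.1** (Ties). Some condition on ties is necessary. Take $\mu=0$ and $0\neq u\in H$. Concatenate independent blocks $(c_1\mathbf 1,\,c_2\mathbf 1,\,(c_1-c_2)u)$, with $c_1,c_2$ independent fair signs, and apply a uniform random shift. The third return of a block is predictable. However, wealth just before it is symmetric in $c_1,c_2$, so $V_N$ is bounded.

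## 4 Convergence analysis for a fixed network

We now hold the strategy fixed and let $\Delta t\to0$. Define
$$
\Sigma_0=E[\xi_0\xi_0^\top],\qquad \Gamma=\sum_{k\ge1}E[\xi_k\xi_0^\top],\qquad \Sigma=\Sigma_0+\Gamma+\Gamma^\top .
$$
The (long-run) *variance ratio* of a position $u$ is $u^\top\Sigma u/u^\top\Sigma_0u$. The following assumption is in force throughout this section.

**Assumption 4.1** (Weak dependence and nondegeneracy).

(i) For $0\le k\le l$, almost surely,
$$
|E_0\xi_k|+\big|E_0[\xi_l\xi_k^\top]-E[\xi_l\xi_k^\top]\big|\le C(1+k)^{-3}.
$$

(ii) Either $\Sigma$ is positive definite, or asset 1 is *cash*, with return identically zero, and $\Sigma$ is positive definite on the remaining assets.

In both cases $\Sigma$ is positive definite on $H$. Put
$$
a(p)=p^\top\Sigma p,\qquad \beta(p)=p^\top\mu-\tfrac12p^\top\Sigma_0p .
$$
We say that laws on $(0,\infty)$ converge *with moments* if they converge weakly and their moments of every integer order converge. This mode of convergence is metrizable.

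**Proposition 4.2** (Limit dynamics). *For a smooth strategy, $W(T)$ converges with moments to $\bar W(T)=e^{\bar X_T}$, where $\bar X_0=0$ and*
$$
d\bar X_t=\left[\beta(p)+p_x^\top\Gamma p\right]dt+p^\top\Sigma^{1/2}dB_t,\qquad p=p(t,\bar X_t),\tag{4.1}
$$
*for a standard Brownian motion $B$.*

*Proof.* See Appendix B.1. ∎

The effect of the term $p_x^\top\Gamma p$ is governed by the differential form
$$
\omega=\frac{dp^\top\,\Gamma\,p}{p^\top\Sigma\,p}\qquad\text{on }\mathcal Z^\circ .\tag{4.2}
$$
We call the market *neutral* if $\omega=0$, *flat* if $\omega$ is closed but not zero, and *curved* if $\omega$ is not closed. Neutrality means $u^\top\Gamma=0$ for all $u\in H$, that is, $\Gamma=\mathbf 1\tilde\mu^\top$ for some vector $\tilde\mu$.

**Proposition 4.3** (Classification). *The form $\omega$ is closed if and only if one of the following holds:*

*(a) $N_a=2$;*

*(b) $\Gamma=\kappa\Sigma+\mathbf 1\tilde\mu^\top$ for some scalar $\kappa$ and vector $\tilde\mu$;*

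*(c) $N_a=3$, one asset is cash, and $\Gamma+\Gamma^\top=2\kappa\Sigma$ for some $\kappa$.*

*Proof.* See Appendix B.2. ∎

**Theorem 4.4** (Dichotomy).

*(i) In a neutral market, the limit wealth $\bar W$ of every smooth strategy is its wealth in the Black–Scholes market with drift $\mu+\tilde\mu$ and covariance $\Sigma$.*

*(ii) In any other market, let $\nu$ be a compactly supported law on $(0,\infty)$. There are NNs with values in $\mathcal O$ for which the laws of $\bar W(T)$ converge to $\nu$ with moments.*

*Proof.* See Appendix B.4. ∎

**Remark 4.1** (Consequences for the VFL objectives). Take $\nu$ to be a point mass. In a non-neutral market, the optimal quadratic loss $E[(W(T)-\gamma)^2]$ tends to zero as $N\to\infty$, for every target $\gamma>0$. The optimal mean-variance, mean-CVaR and mean-semivariance values tend to infinity.

Since $\mathcal O$ can be arbitrarily small, uniformly close controls can also have unrelated limit laws. The step from close controls to close wealth in VFL's convergence proof is valid for each $N$, but in these markets it cannot be made uniform in $N$.

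Next we measure how steep a network must be. For $K,L\ge0$, let
$$
\mathcal G(K,L)=\sup\left\{E[\log\bar W(T)]:\ \text{NNs with }\|\partial_tz\|_\infty\le K,\ \|W\partial_Wz\|_\infty\le L\right\}.
$$

**Theorem 4.5** (Sharp growth rates). *There are constants $c,C$, depending only on the market and $T$, such that for all $K,L\ge0$,*
$$
c\,r-C\le\mathcal G(K,L)\le C(r+1),\qquad
r=\begin{cases}0&\text{in a neutral market},\\ \min(L,\sqrt K)&\text{in a flat market},\\ L&\text{in a curved market}.\end{cases}
$$

*Proof.* See Appendix B.5. ∎

Taking $K=0$ shows that networks without a time input achieve unbounded growth exactly in curved markets. With two assets, the degeneracy in Theorem 4.4 therefore depends on the time input.

Finally, a small number of nodes does not prevent the effect.

**Theorem 4.6** (Small networks suffice). *Let $\gamma\ge2$ and $0<\delta<1$. There is a NN with $\mathbb P(\bar W(T)>\gamma)\ge1-\delta$ that has*

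*(i) at most $C\log(\gamma/\delta)$ hidden nodes, if the market is curved;*

*(ii) one hidden node, if the market contains cash and two risky assets with different variance ratios.*

*Proof.* See Appendix B.6. ∎

The network in (ii) is easy to describe. Above a rising wealth floor, it holds the asset with the larger variance ratio. Below the floor it holds the other asset, and in a thin layer between the two it is almost entirely in cash. The layer acts as a nearly reflecting barrier and carries wealth upwards. The rule resembles the stop-loss start-gain strategy, whose apparent arbitrage disappears in the Black–Scholes model (Carr and Jarrow, 1990).

## 5 Examples

### 5.1 Parametric returns

Let $e_m,e_m'$ be independent and uniform on $[-1,1]$, and let $0<|\theta|<1$. Each market below consists of cash and the stated risky assets, and satisfies Assumption 4.1.

| Risky components of $\xi_m$ | Type | Order of $\mathcal G(L,L)$ | Order of $V_N$ |
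|---|---|---|---|
| $e_m$ | neutral | bounded | bounded |
| $e_m+e_{m-1}e_{m-2}$ | neutral | bounded | $\sqrt N$ |
| $e_m+\theta e_{m-1}$ | flat | $\sqrt L$ | $\sqrt N$ |
| $(e_m,\ e_m'+\theta e_{m-1})$ | curved | $L$ | $\sqrt N$ |

In the second row returns are uncorrelated, but the product of three consecutive returns has mean $1/9$, so they are predictable. Optimization over networks therefore does not commute with the limit $\Delta t\to0$. In the last row each asset on its own has i.i.d. returns, and the gain comes from the lead-lag relation.

### 5.2 Stationary block bootstrap

Let $y_1,\dots,y_M$ be a centered record of return vectors. The stationary bootstrap of Politis and Romano (1994) sets $\xi_m=y_{I_m}$. The index $I_m$ advances cyclically with probability $\theta\in(0,1)$, and is otherwise redrawn uniformly.

**Proposition 5.1** (Generic records). *Let $M\ge\max(4,N_a+1)$. For Lebesgue-almost every centered record of the risky assets, Assumption 4.1 holds, and the bootstrap market is flat if $N_a=2$ and curved if $N_a\ge3$. If there are cash and at least two risky assets, Theorem 4.6(ii) applies.*

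*Proof.* A redraw erases the past, so Assumption 4.1(i) holds with geometric decay. The matrix $E[\xi_k\xi_0^\top]$ equals $\theta^k$ times the circular sample autocovariance at lag $k$. With $J_j=|M^{-1}\sum_lu^\top y_le^{-2\pi ijl/M}|^2$, this gives
$$
u^\top\Sigma_0u=\sum_{j=1}^{M-1}J_j,\qquad u^\top\Sigma u=\sum_{j=1}^{M-1}\frac{1-\theta^2}{1-2\theta\cos(2\pi j/M)+\theta^2}\,J_j .
$$
The weights are positive, so Assumption 4.1(ii) holds whenever the risky record has full rank. They are not all equal, so the variance ratio of $u$ is a nonconstant rational function of the series $(u^\top y_l)$.

Hence a fixed nonzero $u\in H$ almost never has variance ratio $1$, which excludes neutrality. Two fixed linearly independent vectors of $H$ almost never have equal variance ratios, since their series vary independently. This excludes (b) and (c) of Proposition 4.3, each of which makes the ratio constant on $H$. Taking the two vectors to be risky assets financed by cash gives the last claim. ∎

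The proposition applies almost surely to a record drawn i.i.d. from a density, so resampling can create the degeneracy from data with no true predictability. It holds the standardized record fixed as $\Delta t\to0$. We do not claim that the effect is material in VFL's bootstrap experiment, which rebalances annually.

## 6 Conclusion

Withholding past returns from a portfolio network does not stop it from exploiting serial dependence. A retrained network can use any predictability of relative returns. A fixed network sees only the matrix $\Gamma$, but outside neutral markets this gives it complete control of the terminal wealth distribution. Bounds on the slopes limit the gain at the rates in Theorem 4.5, whereas a bound on the number of nodes need not limit it at all.

These results concern what networks can attain. We have not shown that gradient descent finds such strategies, or that the logarithmic width in Theorem 4.6(i) is optimal. Transaction costs also remain to be studied.

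## Appendix A: Retrained networks

### A.1 NN approximation

**Lemma A.1** (Global approximation). *Let $z$ be smooth on $[0,T]\times\mathbb R$ and constant for large $|x|$. There are NN logits $z^{(n)}$ such that $z^{(n)}$, $\partial_tz^{(n)}$ and $\partial_xz^{(n)}$ converge uniformly to $z$, $\partial_tz$ and $\partial_xz$. If $z$ does not depend on $t$, neither do the $z^{(n)}$.*

*Proof.* We can write $z$ as a smooth function of $(e^t,e^{-W})\in[1,e^T]\times[0,1]$. Approximate this function in $C^1$ by polynomials. Since $\partial_x=W\partial_W$ and $We^{-W}$ is bounded, this gives convergence in the required sense.

Each monomial has the form $e^y$, with $y=it-jW$ and integers $i,j\ge0$. As $b\to\infty$, the single node $e^b\sigma(y-b)=e^y/(1+e^{y-b})$ converges to $e^y$ in the same sense, because $e^y$ and $jWe^y$ are bounded. ∎

### A.2 Proof of Theorem 3.1

Uniformly over strategies,
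$$
X_{m+1}-X_m=\varepsilon\,p^\top\xi_m+O(\varepsilon^2).\tag{A.1}
$$
Fix $\bar p\in\mathcal O$. In case (i), $E[p^\top\xi_m]=E[(p-\bar p)^\top E_m\xi_m]=0$, so $E[X_N]=O(1)$.

In case (ii), martingale convergence and stationarity give a least $n\ge1$ such that, for some $u\in H$,
$$
E[\zeta\mid\xi_0,\dots,\xi_{n-1}]\not\equiv0,\qquad \zeta=u^\top\xi_n.\tag{A.2}
$$
We first construct a profitable rule for $n+1$ consecutive dates.

**Lemma A.2** (A profitable block). *There are $\tau>0$ and smooth $\tau$-periodic maps $P_0,\dots,P_n:\mathbb R\to\mathcal O$ with the following property. If $U_0$ is uniform on $[0,\tau)$ and independent of $\xi$, and $U_{j+1}=U_j+P_j(U_j)^\top\xi_j$, then $\bar g:=E[U_{n+1}-U_0]>0$.*

*Proof.* By minimality of $n$, the steps $j<n$ have mean zero for every choice of the $P_j$. Taking $P_n=\bar p+\phi u$, with $\phi$ small and periodic, gives $\bar g=E[\zeta\phi(U_n)]$. Suppose the lemma is false. Since $\phi$ may be rescaled and its sign reversed,
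$$
E[\zeta\,\phi(U_n)]=0\tag{A.3}
$$
for all $\tau$, all admissible $P_0,\dots,P_{n-1}$ and all smooth $\tau$-periodic $\phi$.

Choose $P_j=\bar p_j+\eta_j\psi_ju_j$, where $\bar p_j\in\mathcal O$, $u_j\in H$, the scalar $\eta_j$ is small, and $\psi_j$ is smooth and $\tau$-periodic. Then $\phi(U_n)=(T_0\cdots T_{n-1}\phi)(U_0)$, where $T_jf(x)=f(x+P_j(x)^\top\xi_j)$. Only $T_j$ depends on $\eta_j$, and its derivative at $\eta_j=0$ is
$$
D_jf(x)=\psi_j(x)\,(u_j^\top\xi_j)\,f'(x+\bar p_j^\top\xi_j).
$$
Differentiating (A.3) once in each $\eta_j$ gives
$$
E\big[\zeta\,(D_0\cdots D_{n-1}\phi)(U_0)\big]=0 .
$$
This identity is multilinear in $\psi_0,\dots,\psi_{n-1},\phi$, so it extends to complex-valued functions.

Let $k_0,\dots,k_{n-1}$ be positive rationals, put $k_{-1}=0$, and choose $\tau$ with every $k_j\tau\in2\pi\mathbb Z$. Take $\phi(x)=e^{ik_{n-1}x}$ and $\psi_j(x)=e^{i(k_{j-1}-k_j)x}$. Then $D_j$ maps $e^{ik_jx}$ to $ik_j(u_j^\top\xi_j)e^{ik_j\bar p_j^\top\xi_j}e^{ik_{j-1}x}$. Hence
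$$
E\Big[\zeta\prod_{j<n}(u_j^\top\xi_j)\,\exp\Big(i\sum_{j<n}\theta_j^\top\xi_j\Big)\Big]=0\qquad\text{for }\theta_j=k_j\bar p_j .
$$
These points $(\theta_j)$ are dense in an open subset of $\mathbb R^{nN_a}$. The left side is analytic in $(\theta_j)$ because $\xi$ is bounded, so it vanishes identically. By uniqueness of Fourier transforms,
$$
E[\zeta\mid\xi_0,\dots,\xi_{n-1}]\prod_{j<n}(u_j^\top\xi_j)=0\quad\text{a.s.}
$$
Let each $u_j$ run through a basis of $H$. As there are no ties, almost surely one of these finitely many products is nonzero. This contradicts (A.2). ∎

Divide the dates into blocks of length $n+1$, holding $\bar p$ on any leftover dates. To restart each block from a uniform position we use the standard device of dithering. Let $\Theta_0,\Theta_1,\dots$ be independent, uniform on $[0,\tau)$, and independent of $\xi$. At the $j$th date of block $b$, hold $P_j(x/\varepsilon+\Theta_b)$.

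The starting position $U^b=(X_{b(n+1)}/\varepsilon+\Theta_b)\bmod\tau$ is uniform conditionally on $\xi$ and the earlier phases. Thus the $U^b$ are i.i.d. and independent of $\xi$.

Let $G_b$ be the value of $U_{n+1}-U_0$ in Lemma A.2, computed from $U^b$ and the returns of block $b$. By (A.1) and the Lipschitz continuity of the $P_j$, the increment of $X$ over that block is $\varepsilon G_b+O(\varepsilon^2)$. Therefore
$$
X_N=\varepsilon\sum_{b<\lfloor N/(n+1)\rfloor}G_b+O(1),\qquad E[X_N]=\frac{\bar g\sqrt{TN}}{n+1}+O(1).
$$
Under the ergodicity hypothesis $(G_b)$ is ergodic, since the product of an ergodic sequence and an independent i.i.d. sequence is ergodic. Its law does not depend on $N$, so $X_N/\sqrt{TN}\to\bar g/(n+1)$ in probability.

By Fubini's theorem, for each $N$ some deterministic choice of phases does at least as well as the random choice. This applies either to the expectation or to the probability of success.

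For fixed $N$, all attainable values of $X_m$ lie in a compact interval. A partition of unity therefore extends the chosen rule to a smooth strategy that takes values in a compact subset of $\mathcal O$ and is constant for large $|x|$. Lemma A.1 and continuity of the finite recursion (1.1) then give a NN with values in $\mathcal O$ that changes $X_N$ by at most $1$ on every path. ∎

## Appendix B: Fixed networks

We write
$$
\mathcal A=\partial_t+\tfrac12a(p)\,\partial_x^2+\left[\beta(p)+p_x^\top\Gamma p\right]\partial_x
$$
for the space-time generator of (4.1).

### B.1 Proof of Proposition 4.2

We use perturbed test functions (Kushner, 1984). The vector $A_m=\sum_{k\ge0}E_m\xi_{m+k}$ is bounded, and
$$
E_m[\xi_m+A_{m+1}]=A_m,\qquad E[A_{m+1}\xi_m^\top]=\Gamma .
$$
Let $f(t,x)$ have bounded derivatives. Put $g=f_xp$ and $F_m=f(t_m,X_m)+\varepsilon g(t_m,X_m)^\top A_m$. Taylor expansion at $(t_m,X_m)$ gives
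$$
\begin{aligned}
F_{m+1}-F_m={}&\varepsilon\,g^\top(\xi_m+A_{m+1}-A_m)\\
&+\varepsilon^2\Big[f_t+f_xp^\top\mu+\tfrac12(f_{xx}-f_x)(p^\top\xi_m)^2+g_x^\top A_{m+1}\xi_m^\top p\Big]+O(\varepsilon^3).
\end{aligned}\tag{B.1}
$$
The first term has conditional mean zero. Replacing $\xi_m\xi_m^\top$ by $\Sigma_0$ and $A_{m+1}\xi_m^\top$ by $\Gamma$ turns the bracket into $\mathcal Af$.

To justify the replacement, let $Q_m$ be either $\xi_m\xi_m^\top-\Sigma_0$ or $A_{m+1}\xi_m^\top-\Gamma$. For $l>k$, the matrix $E_0[\xi_l\xi_k^\top]-E[\xi_l\xi_k^\top]$ is $O((1+k)^{-3})$ by assumption. It is also $O((l-k)^{-3})$, by conditioning at time $k+1$, and hence it is $O(l^{-3})$. It follows that $S_m=\sum_{k\ge0}E_mQ_{m+k}$ is bounded, and $E_mQ_m=S_m-E_mS_{m+1}$. For any bounded Lipschitz matrix function $h$, summation by parts now gives
$$
\varepsilon^2\sum_{m<N}E\langle h(t_m,X_m),Q_m\rangle=\varepsilon^2O(1+N\varepsilon)=O(\varepsilon).
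$$

Given $\phi\in C_c^\infty$, take $f(t,x)=E[\phi(\bar X_T)\mid\bar X_t=x]$. The coefficients of (4.1) have bounded derivatives of all orders, so the same is true of $f$, and $\mathcal Af=0$. Summing (B.1) yields $E\phi(X_N)=E\phi(\bar X_T)+O(\varepsilon)$.

Finally, take $f=e^{jx}$. The expansion (B.1) holds with its error multiplied by $e^{jX_m}$, and $F_m\asymp e^{jX_m}$ for small $\varepsilon$. Thus $E_mF_{m+1}\le(1+C_j\varepsilon^2)F_m$. Every moment of $W(T)$ is therefore bounded in $N$, which gives convergence with moments. ∎

### B.2 Proof of Proposition 4.3

For $u,v\in H$, differentiating (4.2) gives
$$
a^2\,d\omega(u,v)=a\,(v^\top\Gamma u-u^\top\Gamma v)-2\left[(u^\top\Sigma p)(v^\top\Gamma p)-(v^\top\Sigma p)(u^\top\Gamma p)\right].\tag{B.2}
$$
Case (a) is sufficient because the simplex is one-dimensional. Case (b) is sufficient because then $\omega=\frac\kappa2\,d\log a$.

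Suppose that $\omega$ is closed and there are at least three risky assets. By homogeneity, the right side of (B.2) vanishes for all $p\in\mathbb R^{N_a}$. Given $u,v$, choose $p\ne0$ supported on the risky assets with $u^\top\Sigma p=v^\top\Sigma p=0$. Then $a(p)>0$, so $v^\top\Gamma u=u^\top\Gamma v$. The square bracket in (B.2) therefore vanishes identically.

For linearly independent $u,v$, the linear forms $u^\top\Sigma$ and $v^\top\Sigma$ are independent. Unique factorization gives $u^\top\Gamma=\kappa u^\top\Sigma$ and $v^\top\Gamma=\kappa v^\top\Sigma$ with a common $\kappa$. One $\kappa$ thus serves all of $H$, which is (b).

When there is cash, write the risky holdings as $\rho\pi$, where $\rho$ is their total weight and $\pi$ is their composition. Then
$$
\omega=\kappa(\pi)\,d\log\rho+\frac{d\pi^\top\Gamma\pi}{a(\pi)},\qquad 
\kappa(\pi)=\frac{\pi^\top\Gamma\pi}{a(\pi)}=\frac12\left(1-\frac{\pi^\top\Sigma_0\pi}{\pi^\top\Sigma\pi}\right).\tag{B.3}
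$$
So $\omega$ is closed if and only if $\kappa(\pi)$ is constant and the second term is closed. In the only remaining case, cash and two risky assets, $\pi$ is one-dimensional and this condition is (c). ∎

### B.3 Small waves generate drift

**Lemma B.1** (Wave lemma). *Suppose the market is not neutral. There are $p_0\in\mathcal O$, numbers $\lambda$ and $b_0\ne0$, an $H$-valued trigonometric polynomial $q$, and scalar trigonometric polynomials $\chi_1,\chi_2$ with the following property. The functions $P=p_0+\eta q$ and $\chi=\eta\chi_1+\eta^2\chi_2$ of $y$ satisfy*
$$
\tfrac12a(P)\chi''+(P'^\top\Gamma P)(1+\chi')-\lambda\chi'=b_0\eta^2+O(\eta^3)\tag{B.4}
$$
*uniformly in $y$ as $\eta\to0$. In a curved market one can take $\lambda=0$.*

*Proof.* Put $D=a(p_0)/2$, $g=q^\top\Gamma p_0$ and $h=q^\top\Sigma p_0$. Matching powers of $\eta$, we need
$$
D\chi_1''-\lambda\chi_1'=-g',\qquad D\chi_2''-\lambda\chi_2'=b_0-\left(h\chi_1''+g'\chi_1'+q'^\top\Gamma q\right).
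$$
The operator on the left is invertible on trigonometric polynomials of mean zero. Both equations are therefore solvable when $b_0$ is the mean of the expression in parentheses. It remains to make this mean nonzero. Write $g_u=u^\top\Gamma p_0$ and $h_u=u^\top\Sigma p_0$.

*Travelling wave.* Take $q=u\cos y$ and $\lambda=D$. Then $\chi_1'=-g_u(\cos y+\sin y)/(2D)$, and
$$
b_0=\frac{g_u(g_u-h_u)}{4D}.
$$
Choose $u\in H$ with $u^\top\Gamma\neq0$. Also $u^\top(\Sigma-\Gamma)\ne0$, because $u^\top(\Sigma-\Gamma)u=\frac12u^\top(\Sigma+\Sigma_0)u>0$. Thus $b_0\ne0$ for all $p_0\in\mathcal O$ outside two hyperplanes.

*Standing wave.* Take $q=u\cos y+v\sin y$ and $\lambda=0$. Then $\chi_1'=-g/D$, and by (B.2),
$$
b_0=\tfrac12(v^\top\Gamma u-u^\top\Gamma v)-\frac{h_ug_v-h_vg_u}{2D}=D\,d\omega_{p_0}(u,v).
$$
In a curved market this is nonzero for suitable $u,v$ and $p_0\in\mathcal O$, since $d\omega$ is analytic. ∎

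### B.4 Proof of Theorem 4.4

In a neutral market $p_x^\top\Gamma=0$, because $p_x\in H$. Moreover $\beta(p)+a(p)/2=p^\top(\mu+\tilde\mu)$. Itô's formula gives (i).

For (ii) we repeatedly use the following stability fact. Suppose a sequence of processes solves a fixed SDE with bounded Lipschitz coefficients, up to uniformly vanishing errors in the coefficients and the initial value. By Gronwall's inequality the terminal values converge in $L^2$. Their exponential moments are uniformly bounded, so their exponentials converge with moments.

**Step 1: producing a drift.** Take the data of Lemma B.1. For a bounded Lipschitz function $b(t,x)$, let
$$
dX^b_t=[\beta(p_0)+b(t,X_t^b)]\,dt+p_0^\top\Sigma^{1/2}dB_t,\qquad X_0^b=0 .
$$
Let $\psi(t,x)$ be smooth with compact support in $[0,T]\times\mathbb R$. For large $|k|$, put
$$
y=kx-\lambda k^2t,\qquad \eta=|k|^{-1/2}\psi(t,x),\qquad p=p_0+\eta q(y),\qquad \Phi=x+k^{-1}\chi(\eta,y).\tag{B.5}
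$$
With primes denoting derivatives in $y$,
$$
\Phi_x=1+\chi'+O(|k|^{-3/2}),\qquad \Phi_{xx}=k\chi''+O(|k|^{-1/2}),
$$
$$
\Phi_t=-\lambda k\chi'+O(|k|^{-3/2}),\qquad p_x=kP'+O(|k|^{-1/2}).
$$
Since $kP'=O(|k|^{1/2})$, equation (B.4) gives
$$
\mathcal A\Phi=\beta(p_0)+\operatorname{sgn}(k)\,b_0\psi^2+O(|k|^{-1/2}).
$$
Also $\Phi_xp\to p_0$ and $\Phi-x\to0$ uniformly. The stability fact, applied to $\Phi(t,\bar X_t)$, shows that $\bar W(T)\to\exp(X^b_T)$ with moments as $k\to\pm\infty$, where $b=\pm b_0\psi^2$.

If $\psi_+$ and $\psi_-$ have disjoint supports, we may add the corresponding perturbations of $p$ and $\Phi$, using opposite signs of $k$. This produces $b=b_0(\psi_+^2-\psi_-^2)$. Such functions uniformly approximate every continuous $b$ that vanishes at infinity.

In each construction $\log p$ is constant for large $|x|$, and $p$ takes values in a compact subset of $\mathcal O$ once $|k|$ is large. By Lemma A.1 and the stability fact, we can replace $p$ by a NN. Hence, for every Lipschitz $b$ vanishing at infinity, the law of $\exp(X_T^b)$ is a limit with moments of laws attained by NNs with values in $\mathcal O$.

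**Step 2: choosing the drift.** We use the Doob transform, as in Föllmer (1985). Let $\mathcal N$ be the Gaussian law of $X_T^0$. Let $\varphi_0\in C_c^\infty$ be a probability density with respect to $\mathcal N$, and put $\varphi=\delta+(1-\delta)\varphi_0$ with $0<\delta<1$. The drift
$$
b(t,x)=a(p_0)\,\partial_x\log E\left[\varphi(x+X_T^0-X_t^0)\right]
$$
is Lipschitz and vanishes at infinity, and it gives $X_T^b$ the law $\varphi\mathcal N$.

Let $\delta\to0$. Then let $\varphi_0\mathcal N$ run through mollifications, with a common compact support, of the image of $\nu$ under the logarithm. A diagonal argument completes the proof. ∎

### B.5 Proof of Theorem 4.5

**Lower bounds.** A constant strategy gives $\mathcal G\ge-C$, so we may assume $r$ is large. Use (B.5) with $\eta$ replaced by a constant, so small that the error in (B.4) is at most $|b_0|\eta^2/2$. Give $k$ the sign of $b_0$, with $|k|\ge1$. Then $\mathcal A\Phi\ge c|k|-C$ and $|\Phi-x|\le C$, so
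$$
E\bar X_T\ge c|k|-C .
$$
The logits $z=\log p$ satisfy $|z_x|\le C|k|$ and $|z_t|\le C|\lambda|k^2$. We can therefore take $|k|=cr$ while keeping $|z_t|\le K/2$ and $|z_x|\le L/2$, using $\lambda=0$ in the curved case.

Multiply $z-\log p_0$ by a smooth cutoff that equals $1$ on $|x|\le M$ and has slope $O(1/M)$. The coefficients of (4.1) remain uniformly bounded and are unchanged on $|x|\le M$, so the change in $E\bar X_T$ vanishes as $M\to\infty$. Lemma A.1 then gives NNs that obey the slope constraints and the same lower bound.

**Upper bounds.** The drift in (4.1) is at most $C(1+L)$ in every market, and at most $C$ in a neutral one. It remains to prove that $E\bar X_T\le C\sqrt{1+K}$ when $\omega=d\Psi$ is closed.

Let $\rho\le1$ be the total risky weight, so that $a\asymp\rho^2$ and $|\beta|\le C\rho$. If there is cash, (B.3) gives $\Psi=\kappa\log\rho+O(1)$ for a constant $\kappa\le\frac12$. Without cash, $\Psi$ is bounded and we put $\kappa=0$. Define the scale and speed densities
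$$
s=e^{-2\Psi(p)}\asymp\rho^{-2\kappa},\qquad \mathfrak m=\frac1{a(p)\,s}\asymp\rho^{2\kappa-2}.
$$
Since $|\partial_tp_i|\le2Kp_i$, we have $|\partial_t\log s|+|\partial_t\log\mathfrak m|\le CK$.

Start the process at $(t_0,x_0)$ and consider an interval of length $\tau=T/\lceil1+K\rceil$. As $|\beta|\le C\sqrt a$, Girsanov's theorem removes $\beta$ from the drift under a measure $\mathbb Q$ with $E_{\mathbb Q}(d\mathbb P/d\mathbb Q)^2\le C$. Put
$$
\phi(t,x)=\int_{x_0}^xs(t,y)\int_{x_0}^y\mathfrak m(t,w)\,dw\,dy\ \ge0 .
$$
Because $p_x^\top\Gamma p=-a\,s_x/(2s)$, the generator under $\mathbb Q$ maps $\phi$ to $\frac12+\phi_t\le\frac12+CK\phi$. Gronwall's inequality gives
$$
E_{\mathbb Q}\,\phi(t_0+\tau,\bar X_{t_0+\tau})\le C\tau .\tag{B.6}
$$

We claim that $\phi\ge c(x-x_0)^2$. If $\kappa\ge0$, this holds because $s$ and $\mathfrak m$ are bounded below. If $\kappa<0$, then $s\le C$ and $\mathfrak m\ge cs^{-\alpha}$, where $\alpha=1+1/|\kappa|>1$. By symmetry assume $\ell=x-x_0>0$, and let $S(w)=\int_w^xs$. Then $\phi=\int_{x_0}^x\mathfrak mS$. Hölder's inequality, with all integrals over $[x_0,x]$, gives
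$$
\ell^{1+\alpha}\le\Big(\int s^{-\alpha}S\Big)\Big(\int sS^{-1/\alpha}\Big)^{\alpha}\le C\phi\,S(x_0)^{\alpha-1}\le C\phi\,\ell^{\alpha-1}.
$$
This proves the claim.

By (B.6), the claim and the Cauchy–Schwarz inequality, $E|\bar X_{t_0+\tau}-x_0|\le C\sqrt\tau$ under the original measure. Summing over the $\lceil1+K\rceil$ intervals gives $E|\bar X_T|\le C\sqrt{1+K}$. ∎

### B.6 Proof of Theorem 4.6

**Lemma B.2** (A moving barrier). *Let $P(y)=\operatorname{softmax}\big(z_0+\sum_jz_j\sigma(y-b_j)\big)$, and suppose $a(P(\pm\infty))\ge a_*>0$. Let $I$ be the integral of $\omega$ along the curve $P$. For the NN*
$$
p(t,W)=P\big(k(W-\tfrac12-\gamma t/T)\big),\qquad\gamma\ge2,
$$
*we have*
$$
\limsup_{k\to\infty}\mathbb P(\bar W(T)\le\gamma)\le C\gamma^4e^{-2I},
$$
*where $C$ depends only on the market, $T$ and $a_*$.*

*Proof.* Let $Z_t=\bar W(t)-\frac12-\gamma t/T$, so that $Z_0=\frac12$. Put $\tilde\beta=\beta+a/2$. By (4.1), the drift of $f(Z_t)$ is
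$$
\bar W^2\left[\tfrac12af''+k(P'^\top\Gamma P)f'\right]+(\bar W\tilde\beta-\gamma/T)f',\tag{B.7}
$$
where $P$ and $P'$ are evaluated at $kZ_t$.

Choose $\Lambda=C\gamma\ge8$ so that $\frac12\Lambda w^2\ge\gamma/T+w\sup|\tilde\beta|$ for all $w\ge\frac14$. Let $\vartheta$ be a smooth cutoff with values in $[0,1]$, equal to $1$ on $(-\infty,1/\Lambda]$ and to $0$ on $[2/\Lambda,\infty)$, with $|\vartheta'|\le2\Lambda$. Define
$$
s(w)=\exp\left(2\int_{kw}^\infty\frac{P'^\top\Gamma P}{a(P)}\,dy+\int_0^w\frac{\Lambda\,dy}{a(P(ky))}\right),\qquad f(w)=\int_w^\infty s\,\vartheta .
$$
Then $f\ge0$ and $f(Z_0)=0$. For this $f$, the drift (B.7) equals
$$
s\vartheta\left(\gamma/T-\bar W\tilde\beta-\tfrac12\Lambda\bar W^2\right)-\tfrac12\bar W^2a\,s\,\vartheta' .
$$
Until $Z$ hits $-1/\Lambda$ we have $\bar W\ge\frac14$, so the first term is nonpositive. The second term is supported on $1/\Lambda\le Z\le2/\Lambda$. There $\bar W\le\gamma+1$, and $s\le2e^{2/a_*}$ for large $k$. The drift is thus at most $C\gamma^3$.

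For $w<0$, $s(w)\to\exp\big(2I+\Lambda w/a(P(-\infty))\big)$ as $k\to\infty$. By Fatou's lemma,
$$
\liminf_{k\to\infty}f(-1/\Lambda)\ge\Lambda^{-1}e^{2I-1/a_*}.
$$
The event $\bar W(T)\le\gamma$ forces $Z$ to hit $-1/\Lambda$ by time $T$. By optional stopping, its probability is at most $CT\gamma^3/f(-1/\Lambda)$. ∎

It remains to find curves $P$ with large $I$ and few nodes, keeping $a_*$ fixed.

**Part (i).** Since $d\omega\ne0$, Stokes' theorem gives a triangle in logit space, with vertices $v_0,v_1,v_2$, around whose softmax image $\omega$ has integral $I_0>0$. With vertex indices taken modulo $3$, use the logits
$$
v_0+\sum_{j=1}^{3J}(v_j-v_{j-1})\,\sigma(y-Mj).
$$
Both endpoints of the curve equal $\operatorname{softmax}(v_0)$. As $M\to\infty$, dominated convergence shows that the contribution of node $j$ to $I$ tends to the integral along the edge from $v_{j-1}$ to $v_j$. Hence $I\to JI_0$. By Lemma B.2, some $J\le C\log(\gamma/\delta)$ suffices.

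**Part (ii).** Number the assets so that asset 1 is cash and asset 3 has a larger variance ratio than asset 2. By (B.3), the values of $\kappa$ at these two assets satisfy $\kappa_2<\kappa_3$. With the single node $\upsilon=\sigma(y)\in(0,1)$, use the logits
$$
\big(0,\ \lambda(1-3\upsilon),\ \lambda(3\upsilon-2),\ -M,\dots,-M\big).
$$
For fixed $\lambda$, as $M\to\infty$ the endpoints and the integral $I$ converge to those of the curve that holds only the first three assets. It is enough to consider that curve.

As $\lambda\to\infty$, its endpoints tend to asset 2 and asset 3, so $a_*$ can be fixed. The risky composition satisfies $\pi_3/\pi_2=e^{\lambda(6\upsilon-3)}$ and therefore moves monotonically. The second term of $\omega$ in (B.3) thus contributes $O(1)$ to $I$. For the first term,
$$
\frac1\lambda\frac{d\log\rho}{d\upsilon}=3(1-\rho)(\pi_3-\pi_2).
$$
This expression is bounded. It tends to $-3$ on $(\frac13,\frac12)$, where $\kappa(\pi)\to\kappa_2$. It tends to $3$ on $(\frac12,\frac23)$, where $\kappa(\pi)\to\kappa_3$. It tends to $0$ outside $[\frac13,\frac23]$. By dominated convergence,
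$$
I/\lambda\to\tfrac12(\kappa_3-\kappa_2)>0 .
$$
Taking $\lambda$, then $M$, and then $k$ large, Lemma B.2 gives the result. ∎
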